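\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\arabic{section}}
\allowdisplaybreaks

\newcommand{\E}{\mathsf{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gcal}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sech}{sech}

\title{Identifying Direct Causes from Pooled Data:\\ The Cost of Missing Environment Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear causal model, the direct causes of a target variable can be identified by intervening on the coefficients of the target alone, if each sample is labeled with its environment. We determine the cost of removing the labels. We assume a fixed number of features, bounded coefficients that vary for every parent of the target, and invariant, nondegenerate noise with bounded fifth moments. For $m$ environments, the minimax number of pooled samples is $\exp(\Theta(m^{1/2}))$. It is $\exp(\Theta(m^{1/3}))$ when the environments are equally likely. With labels, $O(m^2)$ samples suffice. The lower bounds need only three variables and noise with exponential tails. For uniformly sub-Gaussian noise, the number of pooled samples is bounded independently of $m$. The upper bounds are attained by a minimum distance estimator, for which we make no claim of computational efficiency.
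\end{abstract}

\begin{IEEEkeywords}
Causal parents, linear models, pooled data, minimax lower bounds, quadrature.
\end{IEEEkeywords}

\section{Introduction}

\noindent Given a target $Y\in\Real$ and features $X=(X_1,\ldots,X_d)^\top$, we wish to find the set $PA(Y)$ of features that act on $Y$ directly. With one environment, LiNGAM~\cite{shimizu} does so for linear models with non-Gaussian noise. With several, invariant causal prediction~\cite{peters} applies as long as $Y$ is not intervened. Du, Xiang and Soloveychik~\cite{source} study the opposite design, in which \emph{only} $Y$ is intervened, and recover $PA(Y)$ through the invariant matching property of~\cite{duxiang}. Their procedure compares regressions across environments, so it must know where each sample came from. They also run LiNGAM on the pooled data, and it fails in more than $99\%$ of their trials.

This raises the question of \emph{whether their result can be improved to one that needs no labels, and at what cost}. Existing work on unlabeled heterogeneity does not give this cost. Kumar, Shiragur and Uhler~\cite{kumar} learn mixtures of interventions for Gaussian noise and a fixed number of components, and they list both restrictions as limitations. Identifiability with varying coefficients has been obtained from their autoregressive dependence in time~\cite{huang}, and from their dependence on a covariate in Gaussian models~\cite{zhou}. Mesters et al.~\cite{mesters} identify linear models with mean-independent noise under a condition that excludes accidentally linear regressions. None of these results bounds the sample size for unknown non-Gaussian noise as the number $m$ of environments grows.

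We work in the model of~\cite{source}, with $d$ fixed and under the boundedness and nondegeneracy conditions of Definition~\ref{def:class}. We show that labels are never needed for identification. Without them, however, the minimax sample size is $\exp(\Theta(m^{1/2}))$, or $\exp(\Theta(m^{1/3}))$ for equally likely environments, and it is $O(1)$ for uniformly sub-Gaussian noise. Section~\ref{sec:ident} proves a quantitative identifiability theorem, Section~\ref{sec:alg} turns it into an estimator, and Section~\ref{sec:lower} gives the matching lower bounds.

\section{Background and Problem Formulation}

\subsection{Intervened Target Variable~\cite{source}}

In environment $e$, the data follow the linear structural causal model
\begin{equation}\label{eq:model}
X=\alpha Y+BX+\varepsilon_X,\qquad Y=(\beta^e)^\top X+\varepsilon_Y .
\end{equation}
The noise variables $\varepsilon_Y$ and $\varepsilon_X=(\varepsilon_1,\ldots,\varepsilon_d)^\top$ are jointly independent. Their laws, like $\alpha$ and $B$, do not depend on $e$. The set $PA(Y)$ consists of those $j$ with $\beta^e_j\ne0$ for some $e$, and the resulting graph is acyclic.

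Theorem~1 of~\cite{source} assumes that $Y$ has a child and that $\beta_j^e$ is nonconstant in $e$ for every $j\in PA(Y)$. It shows that $PA(Y)$ is contained in each of a family of conditioning sets, and these sets then vote on the features.

\subsection{Pooled Data}

Let the label $J$ be drawn independently of the noise, with $\Pr(J=e)=\pi_e>0$, and put $W=\beta^J$. A \emph{pooled sample} is the vector $Z=(Y,X^\top)^\top$ generated by~\eqref{eq:model} in environment $J$, with $J$ withheld. All parameters and noise laws are unknown.

\begin{definition}\label{def:class}
Fix $d$ and $K$. The class $\Acal_m$ consists of the models with at most $m$ environments such that
\begin{enumerate}
\item[(a)] all entries of $\alpha$, $B$ and $\beta^e$ lie in $[-K,K]$;
\item[(b)] $\Var(W_j)\ge1/K$ for every $j\in PA(Y)$;
\item[(c)] every noise variable $\varepsilon$ has $\E|\varepsilon|^5\le K$ and
\[
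\E(a_0+a_1\varepsilon+a_2\varepsilon^2)^2\ge\|a\|^2/K\quad\text{for all }a\in\Real^3 .
\]
\end{enumerate}
The subclass $\Bcal_m$ has all $\pi_e$ equal. The subclass $\Gcal_m$ has $\E\exp(\varepsilon^2/K)\le K$ for every noise variable.
\end{definition}

Condition (b) quantifies the assumption of~\cite{source} on $\beta^e$. Condition (c) holds, for some $K$, for any law with a finite fifth moment that is not supported on two points. We do not require $Y$ to have a child, and we do not assume faithfulness.

For a class $\mathcal C$, let $n^*(\mathcal C)$ be the least $n$ for which some estimator, given $n$ i.i.d.\ pooled samples, returns $PA(Y)$ with probability at least $2/3$ under every model in $\mathcal C$. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $K$ and may change from line to line. ``Bounded'' means bounded by $C$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $K$ exceed an absolute constant. For all $m\ge C$,
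\begin{align*}
\exp(cm^{1/2})&\le n^*(\Acal_m)\le\exp(Cm^{1/2}),\\
\exp(cm^{1/3})&\le n^*(\Bcal_m)\le\exp(Cm^{1/3}),
\end{align*}
and $n^*(\Gcal_m)\le C$.
\end{theorem}

For comparison, labels make the problem easy. The argument is the usual one for differences of precision matrices~\cite{wang,ghoshal}.

\begin{proposition}\label{prop:labels}
If $J$ is observed, then $Cm^2$ samples suffice for $\Acal_m$.
\end{proposition}

\begin{IEEEproof}
The precision matrix $\Theta^e$ of $Z$ in environment $e$ is a sum of rank-one terms, one for each structural equation. Only the term of $Y$ depends on $e$, so
\[
\Theta^e_{Yj}-\Theta^h_{Yj}=-(\beta_j^e-\beta_j^h)/\Var(\varepsilon_Y).
\]
Call $e$ heavy if $\pi_e\ge c_0/m$. The other environments have total probability at most $c_0$. For small $c_0$, conditions (a) and (b) therefore give each parent $j$ two heavy environments with $|\beta^e_j-\beta^h_j|\ge c$.

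Take $n=Cm^2$. By Chebyshev's inequality and a union bound, two events hold together with probability at least $2/3$. Every heavy environment receives at least $c_0n/(2m)$ samples, and $\Theta^e$ is estimated to a prescribed constant accuracy in every environment that receives this many. Thresholding the differences returns $PA(Y)$.
\end{IEEEproof}

\subsection{A Reversible Limit}

The difficulty comes from a model with a continuum of environments. The identity below is an elementary analogue of the beta--gamma identity~\cite{lukacs}, and we claim no novelty for it. See~\cite{pitmanyor} for the laws involved.

\begin{proposition}\label{prop:reverse}
Let $S,V,U$ be independent. Let $V$ be uniform on $[0,1]$, and let $S$ and $U$ have densities
\[
\frac{x}{2\sinh(\pi x/2)}\quad\text{and}\quad\ell(x)=\frac{\pi}{4}\sech^2(\pi x/2),
\]
respectively. Put $T=VS+U$. Then $T$ and $S-T$ are independent, each with density $\frac12\sech(\pi x/2)$.
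\end{proposition}

\begin{IEEEproof}
The three densities have characteristic functions $\sech^2t$, $t/\sinh t$ and $\sech t$. Hence
\begin{align*}
\E e^{isS+itT}&=\frac{t}{\sinh t}\int_0^1\sech^2(s+tv)\,dv\\
&=\sech(s+t)\sech s .
\end{align*}
Since $sS+tT=(s+t)T+s(S-T)$, the claim follows.
\end{IEEEproof}
\smallskip

Thus a cause $S$ that acts on $T$ through a uniform coefficient can also be read as an effect of $T$.

Roughly speaking, the exponents in Theorem~\ref{thm:main} arise as follows. With $e^L$ samples, one sees values of $S$ up to order $L$ and resolves frequencies of $T$ up to order $L$. One therefore sees the Fourier transform of $V$ up to order $L^2$. To imitate the uniform law on this range takes about $L^2$ atoms, and an atom near the endpoint must have mass $O(L^{-3})$.

\section{Identifiability}\label{sec:ident}

Let $\varphi_{\Mcal}$ be the characteristic function of $Z$ under $\Mcal$. The idea is that two models with different parents can be close only if one of them imitates Proposition~\ref{prop:reverse}, which few environments cannot do.

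\begin{theorem}\label{thm:ident}
For a sufficiently large $C$, put $L=Cm^{1/2}$ for $\Acal_m$, $L=Cm^{1/3}$ for $\Bcal_m$, and $L=C$ for $\Gcal_m$. Then no two models $\Mcal,\Mcal'$ of the class with different parent sets satisfy
\begin{equation}\label{eq:close}
\sup_{\|t\|\le L}|\varphi_{\Mcal}(t)-\varphi_{\Mcal'}(t)|\le e^{-L}.
\end{equation}
\end{theorem}

In the lemmas below, $L$ is any number exceeding a large constant, and $u\approx v$ means $|u-v|\le Ce^{-cL}$. No constant depends on $m$. We use two rules.
\begin{enumerate}
\item[(R1)] Suppose $F\approx0$ on a ball or cube of radius at least $1$, and the fifth derivatives of $F$ are bounded there. Then all derivatives of order at most four are $\approx0$ there. This is the Landau--Kolmogorov interpolation inequality. In particular, \eqref{eq:close} makes the moments of order at most four agree up to $\approx$.
\item[(R2)] An error $\approx0$ remains so after multiplication by a power of $L$. It also remains so after multiplication by $e^{C|s|}$, if we restrict to $|s|\le cL$ with $c$ small enough.
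\end{enumerate}

\subsection{Reduction to One Edge}

\begin{lemma}\label{lem:reduce}
Let $\Mcal,\Mcal'\in\Acal_m$ have different parent sets and satisfy~\eqref{eq:close}. In one of the two models there are independent random variables $S,V,U$ with the following properties.
\begin{enumerate}
\item[(i)] $S$ is a noise variable rescaled to variance one.
\item[(ii)] $V$ is a bounded function of $J$, with $p:=\E V\in[c,1-c]$ and $\gamma:=\Var V\ge c$.
\item[(iii)] $\E U=0$, $\sigma^2:=\Var U\ge c$ and $\E|U|^5\le C$.
\item[(iv)] Put $T=VS+U$, and let $f,f_1,f_2,f_U$ be the characteristic functions of $S,T,S-T,U$. For $|s|,|t|\le cL$,
\begin{equation}\label{eq:func}
f_U(t)\,\E f(s+tV)\approx f_1(s+t)f_2(s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $P,P'$ for the parent sets. Primes refer to $\Mcal'$.

\emph{Step 1: coordinates.} Under $\Mcal$, put
\[
\xi_l+x_l=\varepsilon_l/\sqrt{\Var\varepsilon_l},\qquad \E\xi_l=0,\qquad 1\le l\le d,
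\]
which defines the constants $x_l$. Let $\xi_*=(\xi_1,\ldots,\xi_d)^\top$. Let $\xi_0$ be the standardization of $Y-(\E W)^\top X$, and let $\tau\in[c,C]$ be the standard deviation used. The vector $\xi=(\xi_0,\xi_*)$ has identity covariance under $\Mcal$. By acyclicity it is an affine function of $Z$ whose matrix and inverse matrix are bounded. We apply this same function to $Z$ under $\Mcal'$.

If a set $I$ contains no descendant of $Y$ in $\Mcal$, then $X_I=A_I(\xi_*+x)$. Here $A_I$ is bounded, and it has a bounded right inverse because $A_IA_I^\top=\Cov(X_I)$. In particular,
\begin{equation}\label{eq:xi0}
\xi_0=D^\top(\xi_*+x)+U_0,
\end{equation}
where $D=A_P^\top(W-\E W)_P/\tau$ and $U_0=(\varepsilon_Y-\E\varepsilon_Y)/\tau$. The variables $D,U_0,\xi_1,\ldots,\xi_d$ are independent. With $G=\Cov(D)$, we have $\E[\xi_0\mid\xi_*]=0$ and
\begin{equation}\label{eq:condvar}
\E[\xi_0^2\mid\xi_*]=(\xi_*+x)^\top G(\xi_*+x)+\Var U_0 .
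\end{equation}
Let $s_l=\E\xi_l^3$ and $\rho_l=\xi_l^2-s_l\xi_l-1$. By (c), the polynomials $1$, $\xi_l$, $\rho_l$ and $\xi_l\xi_{l'}$ with $l<l'$ are orthogonal, with norms in $[c,C]$.

\emph{Step 2: a parent in one model is a descendant in the other.} Suppose instead that $I=P\cup P'$ contains no descendant of $Y$ in either model. Then $X_I$ is independent of $(W,\varepsilon_Y)$ in both models. So $\E[Y\mid X_I]$ and $\E[Y^2\mid X_I]$ are polynomials of degrees at most one and two, with leading coefficients $\E W$ and $\E WW^\top$.

These polynomials are the least squares projections of $Y$ and $Y^2$ on the polynomials of degree at most two in $X_I$. By Step~1, the Gram matrix of the monomials has a bounded inverse. The projections involve only moments of order at most four, so $\Cov(W)\approx\Cov(W')$. Condition (b) now gives $P=P'$, a contradiction.

Exchanging the models if necessary, we may assume that some $j\in P$ is a descendant of $Y$ in $\Mcal'$. Choose such a $j$ with no proper $\Mcal'$-descendant in $P$. Under $\Mcal'$, the noise $\varepsilon'_j$ enters $Z$ along a deterministic direction, since no directed path from $j$ meets $Y$. This direction has entry $1$ at $j$ and entry $0$ on $P\setminus\{j\}$.

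Let $\eta$ be the standardization of $\varepsilon_j'$. Under $\Mcal'$,
\begin{equation}\label{eq:ic}
\xi=b\,\eta+\xi^\circ,\qquad\xi^\circ\text{ independent of }\eta,
\end{equation}
for a bounded vector $b=(b_0,b_*)$. The vector $A_Pb_*$ is $\sqrt{\Var\varepsilon_j'}$ times the $j$th unit vector. Hence, by (b),
\begin{equation}\label{eq:bGb}
b_*^\top Gb_*=\Var(\varepsilon'_j)\Var(W_j)/\tau^2\ge c .
\end{equation}
The structural equation of $X_j$ in $\Mcal'$ expresses $\eta$ as an affine function of $\xi$ with bounded coefficients. Under $\Mcal'$, the vector $\xi$ has mean $\approx0$ and covariance $\approx$ the identity, and $\Cov(\xi,\eta)=b$. So this affine function is $\approx b^\top\xi$ coefficientwise, and $\|b\|\approx1$.

\emph{Step 3: $|b_0|\ge c$.} Let $\chi_3,\chi_4$ be the third and fourth cumulants of $\eta$, and put $\rho(u)=u^2-\chi_3u-1$. Under $\Mcal'$, the variable $\rho(\eta)$ is orthogonal to $1$ and $\eta$, and $\E'\rho(\eta)^2\ge c$. Let $Q(\xi)$ be $\xi_0^2$ minus the right side of~\eqref{eq:condvar}. By~\eqref{eq:ic},
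\[
\E'[Q\rho(\eta)]=(b_0^2-b_*^\top Gb_*)\,\E'\rho(\eta)^2 .
\]
The left side is $\approx\E[Q\rho(b^\top\xi)]$. This is at most $C|b_0|$ in absolute value, because $\E[Q\rho(b_*^\top\xi_*)]=0$. Together with~\eqref{eq:bGb}, this proves the claim.

\emph{Step 4: only one more coordinate matters.} By~\eqref{eq:ic} and (R1), the joint cumulants under $\Mcal$ satisfy
\begin{equation}\label{eq:cum}
\begin{aligned}
\cum(b^\top\xi,\xi_u,\xi_v)&\approx\chi_3b_ub_v,\\
\cum(b^\top\xi,\xi_u,\xi_v,\xi_w)&\approx\chi_4b_ub_vb_w,
\end{aligned}
\end{equation}
for all $u,v,w\in\{0,\ldots,d\}$. A joint cumulant of coordinates of $\xi$ vanishes if it contains $\xi_0$ exactly once. It also vanishes if it contains no $\xi_0$ and has two different indices.

For $l\ge1$, use the indices $(0,l)$ and $(0,l,l)$ in~\eqref{eq:cum} and divide by $b_0$. This gives
\[
\E[\xi_0^2\xi_l]\approx\chi_3b_l,\qquad\E[\xi_0^2(\xi_l^2-1)]\approx\chi_4b_l^2 .
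\]
By~\eqref{eq:condvar}, it follows that
\begin{equation}\label{eq:Gll}
G_{ll}\,\E\rho_l^2=\E[\xi_0^2\rho_l]\approx\chi_4b_l^2-s_l\chi_3b_l .
\end{equation}
By~\eqref{eq:bGb}, some $k\ge1$ has $|b_k|\ge c$. For $l\notin\{0,k\}$, the indices $(k,l)$ and $(k,k,l)$ in~\eqref{eq:cum} give $\chi_3b_l\approx0$ and $\chi_4b_l\approx0$. Then $G_{ll}\approx0$ by~\eqref{eq:Gll}.

Since $G$ is positive semidefinite, \eqref{eq:bGb} forces $G_{kk}\ge c$. Equation~\eqref{eq:Gll} at $l=k$ then gives $|\chi_3|+|\chi_4|\ge c$. Therefore $b_l\approx0$ for all $l\notin\{0,k\}$, and $b_0^2+b_k^2\approx1$.

\emph{Step 5: the three variables.} Define
\[
S=\xi_k+x_k,\quad V=b_k^2+b_0b_kD_k,\quad U=b_0b_kU_0 .
\]
Properties (i)--(iii) hold with $p=b_k^2$. By~\eqref{eq:xi0} and Step~4, the $L^1$ distances under $\Mcal$ from $T$ and $S-T$ to
\[
b_k\eta+px_k\quad\text{and}\quad b_0(b_0\xi_k-b_k\xi_0)+(1-p)x_k,
\]
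respectively, are $\approx0$. Here $\eta$ is read as an affine function of $\xi$.

These two affine forms are independent under $\Mcal'$, because by~\eqref{eq:ic} the second is a function of $\xi^\circ$. By~\eqref{eq:close} and (R2), the joint characteristic function of $(T,S-T)$ is thus $\approx$ the product of its marginals, for arguments of size at most $cL$. At the argument $(s+t,s)$, this is~\eqref{eq:func}.
\end{IEEEproof}

\subsection{The Coefficient Must Look Uniform}

The differential equation in the next proof is that of Laha and Lukacs~\cite{laha} for quadratic regression. What we need is to follow its approximate solutions over an interval of length proportional to $L$. For a measure $\mu$, write $\hat\mu(u)=\int e^{iuv}d\mu(v)$. Let $\lambda$ be the uniform law on $[0,1]$.

\begin{lemma}\label{lem:uniform}
Under (i)--(iv), there are $\kappa\in[c,C]$ and $|\theta|\le\pi/2-c$ such that
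\[
g(s)=\cosh(\kappa s-i\theta)/\cos\theta
\]
satisfies $f\approx g^{-2}$ on $|s|\le cL$. Moreover, the law $\mu$ of $V$ satisfies $\hat\mu(u)\approx\hat\lambda(u)$ for $|u|\le cL^2$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a differential equation.} Put $q=1-p$ and $x=\E S$. By (R1), we may differentiate~\eqref{eq:func} $r\le4$ times in $t$ at $t=0$:
\begin{equation}\label{eq:deriv}
f_1^{(r)}f_2\approx\sum_{k=0}^r\binom rk\E[V^k]\,\E[(iU)^{r-k}]\,f^{(k)} .
\end{equation}
The cases $r=0,1$ may be differentiated once more in $s$. They give
\begin{gather*}
f_1f_2\approx f,\qquad f_1'f_2\approx pf',\qquad f_1f_2'\approx qf',\\
f_1''f_2+f_1'f_2'\approx pf'' .
\end{gather*}
Subtracting the case $r=2$ gives $f_1'f_2'\approx(pq-\gamma)f''+\sigma^2f$. Multiplying by $f_1f_2$, we obtain
\[
pq\,(f')^2\approx(pq-\gamma)ff''+\sigma^2f^2 .
\]
At $s=0$ this says $pq-\gamma\approx\sigma^2+\gamma x^2$. Thus
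\[
\nu=pq/\gamma-1\quad\text{and}\quad\kappa=\sigma/(\nu\sqrt\gamma)
\]
lie in $[c,C]$, and
\[
\nu ff''-(\nu+1)(f')^2+\nu^2\kappa^2f^2\approx0 .
\]

Let $h=f^{-1/\nu}$ be the continuous branch with $h(0)=1$, on the interval around $0$ where $f\ne0$. The last display becomes
\[
|h''-\kappa^2h|\le Ce^{-cL}|h|^{1+2\nu},\qquad h'(0)=-ix/\nu .
\]
Take $\tan\theta=x/(\nu\kappa)$. Then $g$ solves $g''=\kappa^2g$ with the same initial values as $h$. Also $\operatorname{Re}g=\cosh\kappa s$ and $|g|\le Ce^{\kappa|s|}$.

As long as $|h-g|\le1/2$ between $0$ and $s$, variation of constants gives $|h-g|\le Ce^{-cL+C|s|}$, and $|f|=|h|^{-\nu}\ge ce^{-C|s|}$. By continuity, these bounds persist on $|s|\le cL$ for small $c$.

On this range, (R2) lets us divide by $f_1f_2$. So $f_1'/f_1\approx pf'/f$ and $f_2'/f_2\approx qf'/f$. Integrating, we find that for $|s|\le cL$,
\begin{equation}\label{eq:powers}
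f\approx g^{-\nu},\qquad f_1\approx g^{-p\nu},\qquad f_2\approx g^{-q\nu}.
\end{equation}

\emph{Step 2: $p\approx1/2$ and $\nu\approx2$.} The function $y=g'/g$ satisfies $y'=\kappa^2-y^2$. Hence $(g^{-a})^{(r)}=g^{-a}H_r^a(y)$, where $H_0^a=1$ and
\begin{align*}
H_1^a&=-ay,\qquad H_2^a=(a)_2\,y^2-a\kappa^2,\\
H_3^a&=-(a)_3\,y^3+a(3a+2)\kappa^2y,\\
H_4^a&=(a)_4\,y^4-2(a)_2(3a+4)\kappa^2y^2+a(3a+2)\kappa^4 .
\end{align*}
Here $(a)_r=a(a+1)\cdots(a+r-1)$. By (R1), we may insert~\eqref{eq:powers} in~\eqref{eq:deriv} on $[-1,1]$. This gives
\[
H_r^{p\nu}(y)\approx\sum_{k=0}^r\binom rk\E[V^k]\,\E[(iU)^{r-k}]\,H_k^\nu(y).
\]
The values of $y=\kappa\tanh(\kappa s-i\theta)$ at $s=0,\pm\frac12,\pm1$ are bounded and at least $c$ apart. So the two polynomials in $y$ agree coefficientwise up to $\approx$.

The leading coefficients give $\E V^r\approx(p\nu)_r/(\nu)_r$. We also have $\sigma^2=pq\nu^2\kappa^2/(\nu+1)$ by definition. For $r=3$, the coefficient of $y$, divided by $p\nu\kappa^2$, gives
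\[
3p\nu+2\approx\frac{(p\nu+1)(p\nu+2)(3\nu+2)}{(\nu+1)(\nu+2)}+\frac{3pq\nu^2}{\nu+1}.
\]
The right side minus the left side equals
\[
\frac{2q\nu^2(p-q)}{(\nu+1)(\nu+2)},
\]
so $p\approx1/2$. For $r=4$, the coefficient of $y^2$, divided by $-2\nu\kappa^2$, now gives
\begin{multline*}
\frac{(\nu+2)(3\nu+8)}8\\
\approx\frac{(\nu+4)(\nu+6)(3\nu+4)}{16(\nu+3)}+\frac{3\nu^2(\nu+2)}{16(\nu+1)} .
\end{multline*}
The right side minus the left side equals
\[
\frac{\nu(\nu-2)}{8(\nu+1)(\nu+3)},
\]
so $\nu\approx2$. Since $|g|\ge1$ and $|\log g|\le CL$ on the range of~\eqref{eq:powers}, we conclude that $f\approx g^{-2}$ and $f_1\approx f_2\approx1/g$ there.

\emph{Step 3: deconvolution.} Put $w(t)=\kappa t/\sinh\kappa t$. As in Proposition~\ref{prop:reverse},
\[
\frac1{g(s)g(s+t)}=w(t)\int g(s+tv)^{-2}d\lambda(v).
\]
Choose $c_1$ small, and then $c_2$ so small that $c_2(1+\max|V|)\le c_1/2$. For $|s|\le c_1L$ and $0<t\le c_2L$, equation~\eqref{eq:func} becomes
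\[
f_U(t)\!\int\! g(s+tv)^{-2}d\mu(v)\approx w(t)\!\int\! g(s+tv)^{-2}d\lambda(v).
\]
For $|s|>c_1L$, both sides are at most $Ce^{-\kappa|s|}$ in modulus. So the difference of the two sides has $L^1(ds)$ norm $\approx0$, uniformly in $t$. Taking Fourier transforms in $s$ gives
\begin{equation}\label{eq:deconv}
\Gamma(u)\bigl[f_U(t)\hat\mu(tu)-w(t)\hat\lambda(tu)\bigr]\approx0,\qquad u\in\Real,
\end{equation}
where
\[
\Gamma(u)=\int\frac{e^{-ius}}{g(s)^2}\,ds=\frac{\pi u\,e^{\theta u/\kappa}\cos^2\theta}{\kappa^2\sinh(\pi u/(2\kappa))}\ge ce^{-C|u|}.
\]
Setting $u=0$ in~\eqref{eq:deconv} shows that $f_U(t)\approx w(t)$. Hence $\Gamma(u)w(t)[\hat\mu(tu)-\hat\lambda(tu)]\approx0$, as $\Gamma$ is bounded. Finally, $w(t)\ge e^{-\kappa t}$. Take $t=c_3L$ and $|u|\le c_3L$ with $c_3$ small. By (R2), $\hat\mu\approx\hat\lambda$ on $[-c_3^2L^2,c_3^2L^2]$.
\end{IEEEproof}

\subsection{Counting Environments}

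The first part of the next lemma uses a trigonometric moment matrix, as in~\cite{mawuyang}. The second adapts Bernstein's endpoint argument for equal-weight quadrature (see~\cite{kuijlaars}) from polynomials to band-limited functions.

\begin{lemma}\label{lem:atoms}
Let $\mu$ be a finitely supported probability measure on $\Real$ with $|\hat\mu(u)-\hat\lambda(u)|\le e^{-L}$ for $|u|\le L^2$, where $L$ is large. Then $\mu$ has more than $L^2/(2\pi)$ atoms, and one of them has mass at most $C/L^3$.
\end{lemma}

\begin{IEEEproof}
Let $r=\lfloor L^2/(2\pi)\rfloor$. The matrix $[\hat\mu(2\pi(j-k))]_{j,k=0}^r$ is entrywise within $e^{-L}$ of the identity, so it is invertible. Its rank is at most the number of atoms. This proves the first claim.

For the second, put $\Omega=L^2/6$, $a=1/(2L)$ and
\[
z(v)=\Omega^2(v^2+2av),\qquad\psi(z)=\bigl(\sin\sqrt z/\sqrt z\bigr)^6 .
\]
The entire function $\psi$ is nonnegative on $\Real$ and decreasing on $(-\infty,\pi^2]$. Define
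\[
F_1(v)=\psi(z(v)),\qquad F_2(v)=(6-z(v))\,\psi(z(v)).
\]
Both are entire of exponential type at most $6\Omega=L^2$.

On $[-2a,0]$ we have $|F_i|\le CL^2e^{6\Omega a}=CL^2e^{L/2}$. Elsewhere on $\Real$ we have $z\ge0$ and $|F_i|\le C(1+z)^{-2}$. So $\|F_i\|_1\le CLe^{L/2}$. By the Paley--Wiener theorem, the Fourier transforms of $F_1$ and $F_2$ are supported in $[-L^2,L^2]$. Fourier inversion gives
\begin{equation}\label{eq:test}
\Bigl|\int F_i\,d(\mu-\lambda)\Bigr|\le L^2\|F_i\|_1e^{-L}\le e^{-L/3}.
\end{equation}

On $[0,1]$, change variables to $z$. Then $dv=\omega(z)\,dz$, where
\[
\omega(z)=\bigl(2\Omega\sqrt{z+\Omega^2a^2}\bigr)^{-1}
\]
is decreasing, $\omega(0)=36/L^3$ and $\omega(6)\ge18/L^3$. Hence $\int F_1d\lambda\le C/L^3$.

Next, $\int_0^\infty\psi\,dz\ge\sin^61>1/3$. Also $\int_0^\infty z\psi\,dz\le3/2$, because $\psi\le\min(1,z^{-3})$ for $z>0$. Since $(6-z)(\omega(z)-\omega(6))\ge0$ and $z(1)>6$,
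\[
\int F_2\,d\lambda\ge\omega(6)\int_0^\infty(6-z)\psi(z)\,dz\ge9/L^3 .
\]
By~\eqref{eq:test}, $\int F_2d\mu>0$. So $\mu$ has an atom $v_0$ with $z(v_0)<6$. Using~\eqref{eq:test} again,
\[
\mu(\{v_0\})\,\psi(6)\le\int F_1\,d\mu\le C/L^3,
\]
and $\psi(6)>0$.
\end{IEEEproof}
\smallskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ident}]
Suppose two models in $\Acal_m$ have different parent sets and satisfy~\eqref{eq:close} for some large $L$. By Lemmas~\ref{lem:reduce} and~\ref{lem:uniform}, the law of $V$ satisfies the hypothesis of Lemma~\ref{lem:atoms} with $cL$ in place of $L$.

Since $V$ is a function of $J$, it has at most $m$ atoms. Thus $m\ge cL^2$. In $\Bcal_m$ every atom has mass at least $1/m$, so $m\ge cL^3$. This proves the first two cases.

If no constant worked for the classes $\Gcal_m$, there would be such pairs with $L\to\infty$. The corresponding functions $f$ are entire and satisfy $|f(s)|\le Ce^{C|s|^2}$ on $\mathbb C$. Along a subsequence, they converge locally uniformly to an entire function, and $(\kappa,\theta)$ converges as well. By Lemma~\ref{lem:uniform}, the limit equals $\cos^2\theta\,\sech^2(\kappa s-i\theta)$ on $[-1,1]$. That function has a pole, a contradiction.
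\end{IEEEproof}

\begin{remark}
The exclusion of two-point noise in (c) cannot simply be dropped. If $X_1$ and $W_1$ are independent uniform signs, then $Y=W_1X_1+\varepsilon_Y$ is independent of $X_1$. The pooled law is then also generated by a model in which $Y$ has no parents.
\end{remark}

\section{Algorithm}\label{sec:alg}

Let $\mathcal C$ be one of the three classes, and take $L$ from Theorem~\ref{thm:ident}. Given pooled samples $Z_1,\ldots,Z_n$, let $\hat\varphi(t)=n^{-1}\sum_{l}e^{it^\top Z_l}$. We use the following minimum distance procedure.
\begin{enumerate}
\item \textbf{Scoring}: for each $P\subseteq\{1,\ldots,d\}$, compute
\[
\Delta(P)=\inf_{\Mcal}\ \sup_{\|t\|\le L}|\hat\varphi(t)-\varphi_{\Mcal}(t)|,
\]
where $\Mcal$ ranges over the models in $\mathcal C$ with parent set $P$;
\item \textbf{Selection}: return a minimizer of $\Delta$.
\end{enumerate}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
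Let $\Mcal$ be the true model, and let $n\ge e^{3L}$. By Markov's inequality, $n^{-1}\sum_l\|Z_l\|\le C$ with probability at least $5/6$. On this event, $\hat\varphi-\varphi_{\Mcal}$ is $C$-Lipschitz.

The ball $\|t\|\le L$ has a net of mesh $e^{-L}/(8C)$ with $e^{O(L)}$ points. By Hoeffding's inequality, $|\hat\varphi-\varphi_{\Mcal}|$ exceeds $e^{-L}/4$ at a given point with probability at most $4\exp(-e^{L}/64)$. For large $L$, it follows that $|\hat\varphi-\varphi_{\Mcal}|\le3e^{-L}/8$ on the whole ball with probability at least $2/3$.

In that case the true parent set has score at most $3e^{-L}/8$. By Theorem~\ref{thm:ident}, every other set has score at least $5e^{-L}/8$.
\end{IEEEproof}

\begin{remark}
The bound for $\Gcal_m$ shows that, with Gaussian noise and interventions on the coefficients of $Y$, the pooled data determine $PA(Y)$ at a cost independent of $m$. The simulations in~\cite{source} also shift $Y$, and in one setting they shift some features. Our upper bounds do not cover these additions, since they concern model~\eqref{eq:model}. They also do not track the dependence on $d$ or $K$.
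\end{remark}

\section{Lower Bound}\label{sec:lower}

We construct two models in which the cause and the effect of $Y$ trade places. Let $S$ and $U$ be as in Proposition~\ref{prop:reverse}, and let $N$ have density $\frac12\sech(\pi x/2)$. Let $V$ have a law $\mu$ on $[0,1]$, and take all four variables independent. Define
\begin{align*}
\Mcal_1(\mu):&\quad X_1=S,\quad Y=VX_1+U,\quad X_2=Y+N,\\
\Mcal_2(\mu):&\quad X_2=S,\quad Y=VX_2+U,\quad X_1=Y+N .
\end{align*}
Any remaining features are independent standard normal variables. The parent sets are $\{1\}$ and $\{2\}$.

For $\mu=\lambda$, Proposition~\ref{prop:reverse} shows that $Y$, $X_1-Y$ and $X_2-Y$ are i.i.d.\ in both models. So $\Mcal_1(\lambda)$ and $\Mcal_2(\lambda)$ have the same pooled law.

We discretize $\lambda$ by matching moments locally, a device used for Gaussian mixtures in~\cite{mawuyang}. Two classical rules integrate every polynomial of degree less than $k$ exactly against the uniform law on an interval. Gauss--Legendre quadrature does so with at most $k$ nodes and positive weights. Bernstein~\cite{bernstein} (see also~\cite{kuijlaars}) showed that it can also be done with \emph{equal} weights and at most $C_0k^2$ nodes, not necessarily distinct, where $C_0$ is absolute. In both rules the nodes lie in the interval.

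\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $k\ge3$. Split $[0,1]$ into $k$ equal intervals, and apply the same rule on each with total weight $1/k$. Call the resulting law $\mu$, and assign one environment to each node. This uses at most $k^2$ environments for the first rule. For the second, it uses at most $C_0k^3$ equally likely environments.

In both cases $\Var V=1/12$, so Definition~\ref{def:class} holds once $K$ exceeds an absolute constant. We may therefore take $k\ge cm^{1/2}$ in $\Acal_m$ and $k\ge cm^{1/3}$ in $\Bcal_m$.

The logistic density $\ell$ is analytic on $|\operatorname{Im}\zeta|\le1/2$, where $|\ell(\zeta)|\le2\ell(\operatorname{Re}\zeta)$. Cauchy's formula on circles of radius $1/2$ gives $\|\ell^{(k)}\|_1\le2\cdot2^kk!$.

Fix $|x|\le k/2$. On each of the $k$ intervals, expand $v\mapsto\ell(y-vx)$ to degree $k-1$ around the midpoint. The remainder has $L^1(dy)$ norm at most
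\[
\frac{\|\ell^{(k)}\|_1}{k!}\Bigl(\frac{|x|}{2k}\Bigr)^k\le2\cdot2^{-k}.
\]
The two laws integrate each Taylor polynomial equally, so
\[
\int\Bigl|\int\ell(y-vx)\,d(\mu-\lambda)(v)\Bigr|\,dy\le4\cdot2^{-k}.
\]
The left side is the $L^1$ distance between the conditional densities of $Y$ given $S=x$ under $\mu$ and under $\lambda$. Moreover, $\Pr(|S|>k/2)\le Ce^{-k/2}$. The other features are generated in the same way under $\mu$ and $\lambda$.

Hence the pooled laws of $\Mcal_i(\mu)$ and $\Mcal_i(\lambda)$ are within $Ce^{-k/2}$ in total variation, for $i=1,2$. By the triangle inequality, so are those of $\Mcal_1(\mu)$ and $\Mcal_2(\mu)$.

An estimator that succeeds with probability $2/3$ in both models requires the two $n$-fold product laws to be at total variation distance at least $1/3$. Thus $n\ge ce^{k/2}$, which gives both lower bounds.
\end{IEEEproof}

\begin{remark}
In both hard models, $Y$ has a child that is not intervened, and the coefficient of its only parent varies across environments. They satisfy the hypotheses of~\cite[Theorem~1]{source}, and Proposition~\ref{prop:labels} distinguishes them with $O(m^2)$ labeled samples. So under those hypotheses no label-free procedure, whatever its running time, has a sample size polynomial in $m$.
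\end{remark}

\end{document}
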